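\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\um}{\underline{\mu}}
\newcommand{\ul}{\underline{\lambda}}
\newcommand{\ok}{\overline{k}}
\newcommand{\ot}{\overline{\theta}}

\title{A Short Proof of Input-to-State Stabilization of a Coupled ODE-PDE System With Uniformly Analytic Time-Varying Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Bi, Zheng, Zhu, and Zhang on an ODE coupled with a reaction-diffusion equation. The theorem states that their composite boundary controller yields input-to-state stability (ISS) in the $L^2$-norm when the coefficients are uniformly analytic in time, the ODE admits a uniformly analytic stabilizing gain, and the Robin coefficient $l$ is above an explicit threshold. For the controller design, we obtain the time-varying kernel from a single contraction estimate. For the stability analysis, we use the cascade structure of the target system, so that one quadratic energy inequality and the variation of constants formula suffice. Under the same assumptions on the coefficients and the gain, the argument gives exponential ISS for every $l>0$. Above the threshold, it recovers all the constants of the original theorem.
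\end{abstract}

\section{Introduction}

\subsection{Literature Review and Research Motivation}

An ODE coupled with a parabolic PDE models a lumped plant that can be actuated only through a diffusive medium. Backstepping controllers for such systems with constant coefficients were constructed in~\cite{Krstic,TangXie}. When the coefficients depend on time, a time derivative enters the kernel equation. The usual treatment is by successive approximations, with an inductive bound on the time derivatives of each iterate; see~\cite{Colton,MeurerKugi,Kerschbaum}.

Input-to-state stability (ISS) of parabolic PDEs under Dirichlet boundary disturbances has been obtained by spectral and finite-difference methods~\cite{KK}, by monotonicity~\cite{MKK}, by the weak maximum principle~\cite{ZZmax}, and by generalized Lyapunov functionals based on Stampacchia's truncation~\cite{ZZtut}.

Bi, Zheng, Zhu, and Zhang~\cite{BZZZ} recently treated both difficulties together. They designed a composite controller for a system with time-varying coefficients in both plants and stated an ISS estimate with explicit constants. Their proof, the only one we know, constructs a gain and a kernel by two inductions with factorial bounds. It then combines the square root of a Lyapunov matrix, a nonquadratic Lyapunov function, and a truncated functional of degree $p+1$, and finally lets $p\to1$. Our aim is to prove the same theorem with less machinery.

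\subsection{Challenges and Contributions}

The first challenge is that the integral form of the kernel equation loses one time derivative. The second is that the ODE is driven by a boundary trace, which the $L^2$-norm of the PDE state does not control. The contributions are as follows.

\begin{enumerate}
\item[(i)] We weight the $r$-th time derivative of the kernel by $e^{-(\sigma+r)x}$. The integrations in space then compensate for the lost derivative, and the integral operator has norm $O(1/\sigma)$ on one Banach space. Existence, boundedness, and uniqueness among uniformly analytic kernels follow together, with no estimate of iterates.

\item[(ii)] The PDE in the target system does not contain the ODE state, so we estimate the two plants separately. The Robin dissipation bounds the trace in a weighted $L^2$-norm in time, which is all that the ODE requires. The matrix square root, the nonquadratic Lyapunov function, and the limit in $p$ are not needed. Neither is the lower bound on $l>0$ (Proposition~\ref{prop:iss}).

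\item[(iii)] Under the hypotheses of~\cite{BZZZ}, a comparison of constants gives the main theorem of that paper in full (Theorem~\ref{thm:main}).
\end{enumerate}

The controller, the transformation, and the target system are due to~\cite{BZZZ}, and we prove every property of them that we use. The tools are classical. The gain is bounded by Cauchy's method of majorants. Exponential weights in fixed point arguments go back to Bielecki~\cite{Bielecki}, and weights that absorb a loss of derivatives appear in the Nagumo--Walter proof of the Cauchy--Kovalevskaya theorem~\cite{Walter}; see~\cite{LR} for a related argument for the heat equation. Our energy is Stampacchia's (see~\cite[Chapter~10]{Brezis}) and is the case $p=1$ of the functionals in~\cite{BZZZ,ZZtut}. The truncation level, which includes the Robin disturbance, is that of~\cite{ZZmax}; see also~\cite{ZZtut}.

\subsection{Organization and Notation}

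Section~\ref{sec:problem} states the problem, Section~\ref{sec:design} constructs the controller, and Section~\ref{sec:iss} proves the ISS estimates. Section~\ref{sec:concl} concludes. The Appendix contains the kernel construction, the derivation of the target system, and the proof of well-posedness.

\emph{Notation:} Let $Q_\infty:=(0,1)\times\R_{>0}$ and $\mathcal D:=\{(x,y,t)\mid 0\le y\le x\le1,\ t\ge0\}$. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|$ for the norm of $L^2(0,1)$, and $\|(X,u)\|_{\mathcal H}:=|X|+\|u\|$. The supremum of $|g|$ over $0\le t\le T$ and over the space variable, if any, is denoted by $|g|_T$.

For a function $g$ on $\R_{\ge0}$, $\overline Q_\infty$, or $\mathcal D$ whose time derivatives of all orders are continuous and bounded, define the formal power series
\[
[g](s):=\sum_{r=0}^\infty \frac{s^r}{r!}\,\sup|\partial_t^r g| .
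\]
We call $g$ \emph{uniformly analytic} if $[g](s)<\infty$ for some $s>0$. The symbol $\ll$ denotes coefficientwise inequality of power series. We have $[g_t]=[g]'$ and, by Leibniz's formula, $[g_1g_2]\ll[g_1][g_2]$.

\section{Problem Statement}\label{sec:problem}

For a constant $l>0$, consider the system
\begin{subequations}\label{plant}
\begin{align}
\dot X(t)&=A(t)X(t)+B(t)u(0,t)+D(t),\\
u_t(x,t)&=u_{xx}(x,t)+c(t)u(x,t)+f(x,t),\label{plant-b}\\
u_x(0,t)&=lu(0,t)+C(t)X(t)+d_0(t),\label{plant-c}\\
u(1,t)&=U(t)+d_1(t),
\end{align}
\end{subequations}
for $(x,t)\in Q_\infty$, with $X(0)=X_0\in\R^N$ and $u(\cdot,0)=u_0\in C([0,1])$. Here $A(t)\in\R^{N\times N}$, $B(t)\in\R^N$, $C(t)\in\R^{1\times N}$, and $c(t)\in\R$. The control input is $U$. The disturbance $D$ is continuous, and $f,d_0,d_1$ are of class $C^1$ up to the boundary.

The design uses a gain $K(t)\in\R^{1\times N}$ and a damping coefficient $\mu(t)\in\R$. The following assumptions are in force throughout, and both hold in~\cite{BZZZ}.
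\begin{enumerate}
\item[(A1)] There is $\alpha>0$ such that $\sup_{t\ge0}|g^{(r)}(t)|\le\alpha^{r+1}r!$ for all $r\ge0$ and all $g\in\{A,B,C,c,K,\mu\}$. Moreover, $\um:=\inf_{t\ge0}\mu(t)>0$.
\item[(A2)] With $F:=A+BK$, the system $\dot X=FX$ is uniformly exponentially stable. That is, for some $m\ge1$ and $\nu>0$, its transition matrix satisfies
\begin{equation}\label{ues}
|\Phi(t,\tau)|\le me^{-\nu(t-\tau)},\quad t\ge\tau\ge0 .
\end{equation}
\end{enumerate}

Solutions are classical: $X\in C^1(\R_{\ge0};\R^N)$ and $u\in\mathcal C$, where $\mathcal C$ consists of the functions $u\in C(\overline Q_\infty)\cap C^{2,1}(Q_\infty)$ for which $u_x$ and $u_t-u_{xx}$ extend continuously to $[0,1)\times\R_{>0}$. The first extension gives meaning to~\eqref{plant-c}, and the second is automatic under~\eqref{plant-b}.

\section{Controller Design}\label{sec:design}

The composite control law of~\cite{BZZZ} is
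\begin{equation}\label{control}
U(t):=\Big(\theta(1,t)-\int_0^1k(1,y,t)\theta(y,t)\dd y\Big)X(t)+\int_0^1k(1,y,t)u(y,t)\dd y ,
\end{equation}
with the gain $\theta$ and the kernel $k$ constructed below.

\subsection{The Analytic Gain Function}

Let $J:=F-cI_N$, $L:=C+lK$, and $\mathcal Tg:=\dot g+gJ$ for row vectors $g(t)$. Define
\begin{equation}\label{series}
\theta(x,t):=\sum_{n=0}^\infty\Big(\frac{x^{2n}}{(2n)!}\mathcal T^nK(t)+\frac{x^{2n+1}}{(2n+1)!}\mathcal T^nL(t)\Big),
\end{equation}
and set $a:=(1+l)\alpha$, $b:=8\alpha+2\alpha^2$, and $\theta_*:=2ae^{b/2}$.

\begin{theorem}\label{thm:gain}
The function $\theta$ is smooth and uniformly analytic on $\overline Q_\infty$. It satisfies $|\theta|\le\theta_*$ and
\begin{equation}\label{gain}
\theta_{xx}=\theta_t+\theta J,\qquad \theta(0,t)=K(t),\qquad\theta_x(0,t)=L(t).
\end{equation}
\end{theorem}

\begin{proof}
Let $h(s):=(1-2\alpha s)^{-1}$. Then $h'=2\alpha h^2$, and $(1-\alpha s)^{-2}\ll h$ because $r+1\le2^r$. Hence (A1) gives $[J]\ll(2\alpha+\alpha^2)h$ and $[K],[L]\ll ah$. If $[g]\ll h^{n+1}$, then $[\mathcal Tg]\ll[g]'+[g][J]\ll(n+1)\frac b2h^{n+2}$. Therefore
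\[
[\mathcal T^nK],\ [\mathcal T^nL]\ll a\,n!\,(b/2)^nh^{n+1}.
\]
Since $h(\frac1{4\alpha})=2$ and $n!/(2n)!\le1/n!$, the power series~\eqref{series} and its time derivatives converge for every $x\in\R$, uniformly in $t$. Termwise differentiation gives~\eqref{gain}. Summing over $n$ gives $[\theta]\ll2ahe^{bh/2}$ on $\overline Q_\infty$. This majorant is finite at $s=\frac1{4\alpha}$ and equals $\theta_*$ at $s=0$.
\end{proof}

\subsection{The Kernel Equation With a Nonlocal Term}

With $q:=c+\mu$ and $\rho:=\theta B$, the kernel equation on $\mathcal D$ is
\begin{subequations}\label{kernel}
\begin{align}
k_{xx}-k_{yy}&=k_t+qk,\\
k(x,x,t)&=-\tfrac12q(t)x,\\
k_y(x,0,t)&=lk(x,0,t)+\int_0^xk(x,y,t)\rho(y,t)\dd y-\rho(x,t).\label{kernel-c}
\end{align}
\end{subequations}

\begin{theorem}\label{thm:kernel}
Equation~\eqref{kernel} has exactly one solution that is uniformly analytic and has continuous derivatives up to order two in $(x,y)$. In particular, $k$ is bounded on $\mathcal D$.
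\end{theorem}

The proof is in Appendix~\ref{app:kernel}. From now on, $\ok$ is any upper bound for $|k|$ on $\mathcal D$.

\begin{remark}
The kernel of~\cite[Theorem~3.2]{BZZZ} is uniformly analytic, so it coincides with ours. The main text of~\cite{BZZZ} prints the upper limit in~\eqref{kernel-c} as $1$. Since $k$ is defined only for $y\le x$, we use the limit $x$, as the appendix of that paper does.
\end{remark}

\subsection{Derivation of the Target System}

Define
\begin{equation}\label{transf}
(\mathcal Sv)(x,t):=\int_0^xk(x,y,t)v(y,t)\dd y,\qquad v:=u-\theta X,\qquad w:=(I-\mathcal S)v,
\end{equation}
and let $w_0:=w(\cdot,0)$. The next proposition is proved in Appendix~\ref{app:target}.

\begin{proposition}\label{prop:target}
If $(X,u)$ solves~\eqref{plant} under the control law~\eqref{control}, then $w\in\mathcal C$ and
\begin{subequations}\label{target}
\begin{gather}
\dot X=FX+Bw(0,t)+D,\label{target-ode}\\
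w_t=w_{xx}-\mu w+\zeta,\qquad w_x(0,t)=lw(0,t)+d_0,\qquad w(1,t)=d_1,\label{target-pde}
\end{gather}
\end{subequations}
where $\zeta:=(I-\mathcal S)(f-\theta D)+k(x,0,t)d_0$.
\end{proposition}

\begin{proposition}\label{prop:norms}
Let $m_0:=(1+\theta_*)(1+\ok/\sqrt2)$ and $m_1:=(1+\theta_*)e^{\ok}$. At every time,
\[
\|(X,w)\|_{\mathcal H}\le m_0\|(X,u)\|_{\mathcal H},\qquad\|(X,u)\|_{\mathcal H}\le m_1\|(X,w)\|_{\mathcal H}.
\]
\end{proposition}

\begin{proof}
Passing between $(X,u)$ and $(X,v)$ costs at most a factor $1+\theta_*$. Since $|\mathcal Sv|\le\ok\sqrt x\,\|v\|$, we have $\|w\|\le(1+\ok/\sqrt2)\|v\|$. Conversely, Gronwall's inequality in $x$ gives $|v(x)|\le|w(x)|+\int_0^x\ok e^{\ok(x-y)}|w(y)|\dd y$. Young's convolution inequality then yields $\|v\|\le e^{\ok}\|w\|$.
\end{proof}

The estimates of Section~\ref{sec:iss} hold for every solution and do not use the following statement, which is proved in Appendix~\ref{app:wp} for completeness.

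\begin{proposition}\label{prop:wp}
If $u_0(1)=U(0)+d_1(0)$, then the closed-loop system~\eqref{plant},~\eqref{control} has exactly one solution.
\end{proposition}

\section{ISS Assessment of the Closed-Loop System}\label{sec:iss}

Fix a solution, a time $T>0$, and a rate $\omega\in(0,\um]$ with $\omega<\nu$. Choose a constant
\[
M>M_T:=\max\Big\{|d_1|_T,\ \frac{|d_0|_T}{l},\ \frac{|\zeta|_T}{\um}\Big\},
\]
and let $z:=\operatorname{sgn}(w)\max\{|w|-M,0\}$ be the part of $w$ beyond the level $M$. Then
\begin{equation}\label{z}
|z|\le|w|\le|z|+M,\qquad zw=z^2+M|z|,\qquad z_xw_x\ge0\ \text{ a.e.}
\end{equation}
The two plants are linked by the single quantity
\[
Z:=\Big(\int_0^Te^{2\omega t}z(0,t)^2\dd t\Big)^{1/2}.
\]

\subsection{Estimate for the ODE Plant via Variation of Constants}

\begin{lemma}\label{lem:ode}
The ODE state satisfies
\[
|X(T)|\le me^{-\omega T}\Big(|X_0|+\frac{\alpha Z}{\sqrt{2(\nu-\omega)}}\Big)+\frac m\nu\big(\alpha M+|D|_T\big).
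\]
\end{lemma}

\begin{proof}
By~\eqref{target-ode},~\eqref{ues},~\eqref{z}, and $|B|\le\alpha$,
\[
|X(T)|\le me^{-\nu T}|X_0|+m\int_0^Te^{-\nu(T-t)}\big(\alpha|z(0,t)|+\alpha M+|D|_T\big)\dd t .
\]
In the term containing $z$, write $e^{-\nu(T-t)}=e^{-\omega T}e^{-(\nu-\omega)(T-t)}e^{\omega t}$ and apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Estimate for the PDE Plant via a Quadratic Energy}

\begin{lemma}\label{lem:pde}
The PDE state satisfies $e^{2\omega T}\|z(\cdot,T)\|^2+2lZ^2\le\|w_0\|^2$.
\end{lemma}

\begin{proof}
The choice of $M$ removes all three disturbances. For $t\le T$, the function $z$ vanishes in a fixed neighborhood of $x=1$, and~\eqref{z} gives
\[
z(\mu w-\zeta)\ge\omega z^2,\qquad z(lw+d_0)\ge lz^2 .
\]
Since $z^2/2$ is a $C^1$ function of $w$ with derivative $z$, integration by parts in~\eqref{target-pde} gives, for $\delta\in(0,1)$,
\[
\frac12\frac{\mathrm d}{\mathrm dt}\int_\delta^1z^2\dd x
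=-(zw_x)(\delta,t)-\int_\delta^1\big(z_xw_x+z(\mu w-\zeta)\big)\dd x
\le-(zw_x)(\delta,t)-\omega\int_\delta^1z^2\dd x .
\]
Multiply by $2e^{2\omega t}$, integrate over $[t_0,T]$ with $t_0>0$, and let $\delta\to0$. The Robin condition gives $(zw_x)(0,t)\ge lz(0,t)^2$. Letting $t_0\to0$ and using $\|z(\cdot,0)\|\le\|w_0\|$ completes the proof.
\end{proof}

\subsection{Estimate for the Closed-Loop System}

\begin{proposition}\label{prop:iss}
Assume (A1) and (A2). Let $l>0$, and let $\omega\in(0,\um]$ satisfy $\omega<\nu$. Set
\[
\kappa:=\max\Big\{m,\ 1+\frac{m\alpha}{2\sqrt{l(\nu-\omega)}}\Big\},\qquad G:=1+\frac{m\alpha}{\nu}.
\]
Then every solution of~\eqref{plant},~\eqref{control} satisfies, for all $T>0$,
\begin{align}
\|(X(T),u(\cdot,T))\|_{\mathcal H}\le m_1\Big\{&\kappa m_0e^{-\omega T}\|(X_0,u_0)\|_{\mathcal H}+\frac{1+\ok}{\um}G|f|_T+G|d_1|_T\notag\\
&+\Big(\frac{\ok}{\um}G+\frac Gl\Big)|d_0|_T+\Big(\frac{1+\ok}{\um}\theta_*G+\frac m\nu\Big)|D|_T\Big\}.\label{iss}
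\end{align}
\end{proposition}

\begin{proof}
Lemma~\ref{lem:pde} gives $Z\le\|w_0\|/\sqrt{2l}$ and $\|w(\cdot,T)\|\le e^{-\omega T}\|w_0\|+M$. Combining these with Lemma~\ref{lem:ode} and letting $M\downarrow M_T$, we get
\[
\|(X(T),w(\cdot,T))\|_{\mathcal H}\le\kappa e^{-\omega T}\|(X_0,w_0)\|_{\mathcal H}+GM_T+\frac m\nu|D|_T .
\]
Now use $|\zeta|_T\le(1+\ok)(|f|_T+\theta_*|D|_T)+\ok|d_0|_T$ and Proposition~\ref{prop:norms}.
\end{proof}

This proves ISS. It remains to recover the constants of~\cite{BZZZ}, which are expressed through a Lyapunov matrix. As in that paper, let $P\in C^1$ and $Q$ be symmetric matrix functions such that
\begin{equation}\label{lyap}
\dot P+F^\top P+PF=-Q,\qquad p_1I_N\le P\le p_2I_N,\qquad Q\ge q_1I_N,
\end{equation}
with constants $p_1,p_2,q_1>0$. Set $\ul:=q_1/p_2$, $\beta:=\sqrt{p_2}\,\alpha$, $\ot:=2ae^b$, and
\[
C_1:=\frac{\max\{\sqrt{p_2},1\}}{\min\{\sqrt{p_1},1\}},\qquad
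\mathcal M_0:=(1+\ot)\Big(1+\frac{\ok}{\sqrt2}\Big),\qquad
\mathcal M_1:=(1+\ot)(1+e^{\ok}).
\]
The following is the main theorem of~\cite{BZZZ}, where the rate $C_0$ is denoted by $C$.

\begin{theorem}\label{thm:main}
Assume (A1), (A2), and~\eqref{lyap}. Let $0<\varepsilon<\ul/(2+4\beta)$ and $l\ge\max\{\varepsilon^{-1},\varepsilon^{-2}\}\beta+\varepsilon$. Set
\[
C_0:=\min\Big\{\um,\ \frac{\ul}2-\varepsilon-2\varepsilon\beta\Big\}>0,\qquad E:=\frac{C_1}{C_0\sqrt\varepsilon},\qquad C_2:=2E\sqrt\beta+\sqrt2\,C_1 .
\]
Then every solution of~\eqref{plant},~\eqref{control} satisfies, for all $T>0$,
\[
|X(T)|+\|u(\cdot,T)\|\le\mathcal N_1e^{-C_0T}\big(|X_0|+\|u_0\|\big)+\mathcal N_2|f|_T+\mathcal N_3|d_1|_T+\mathcal N_4|d_0|_T+\mathcal N_5|D|_T,
\]
where
\begin{gather*}
\mathcal N_1:=2\mathcal M_0\mathcal M_1C_1,\qquad\mathcal N_2:=\frac{1+\ok}{\um}C_2\mathcal M_1,\qquad\mathcal N_3:=C_2\mathcal M_1,\\
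\mathcal N_4:=\Big(\frac{\ok}{\um}C_2+2E\Big)\mathcal M_1,\qquad
\mathcal N_5:=\Big(\frac{1+\ok}{\um}\ot C_2+2E\sqrt{p_2}\Big)\mathcal M_1 .
\end{gather*}
\end{theorem}

\begin{proof}
Along $\dot X=FX$ we have $\frac{\mathrm d}{\mathrm dt}(X^\top PX)\le-\ul X^\top PX$. Hence~\eqref{ues} holds with $m=\sqrt{p_2/p_1}$ and $\nu=\ul/2$, and~\eqref{iss} holds with $\omega=C_0$. Let $R:=\max\{1,\alpha\}$. Since $\theta_*\le\ot$ and $m_0\le\mathcal M_0$, it suffices to check that
\[
\kappa\le2C_1,\qquad \frac m\nu\le RE\sqrt{p_2},\qquad G\le RC_2,\qquad \frac Gl\le2RE,\qquad Rm_1\le\mathcal M_1 .
\]
The definitions give
\[
m\le C_1\min\{1,\sqrt{p_2}\},\quad C_0\le\alpha\le m\alpha\le C_1\beta,\quad \nu\ge C_0+\varepsilon+2\varepsilon\beta,\quad l\ge\frac\beta\varepsilon+\varepsilon\ge2\sqrt\beta .
\]

\emph{(i)} We have $l(\nu-C_0)\ge2\beta^2$, so $\kappa\le1+C_1\le2C_1$.

\emph{(ii)} Since $\sqrt{C_0}\le R$, we have $\nu\ge\sqrt{C_0\varepsilon}\ge C_0\sqrt\varepsilon/R$. Thus $m/\nu\le RE\sqrt{p_2}$.

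\emph{(iii)} Likewise $\nu\ge\sqrt{C_0\varepsilon\beta}\ge C_0\sqrt{\varepsilon\beta}/R$. Thus $G\le1+RE\sqrt\beta\le RC_2$.

\emph{(iv)} If $\varepsilon\ge1$, then $C_0\sqrt\varepsilon\le R\varepsilon\le Rl$. If $\varepsilon<1$, then $C_0\sqrt\varepsilon\le C_1\beta\le C_1l$. In both cases $1/l\le RE$. By (iii), $G/l\le RE+RE\sqrt\beta/l\le2RE$.

\emph{(v)} It is enough that $R(1+\theta_*)\le1+\ot$, which is clear for $\alpha\le1$. For $\alpha>1$ we have $a>1$ and $e^{b/2}\ge4\alpha$, so $\alpha(1+\theta_*)\le3\alpha ae^{b/2}\le\ot$.
\end{proof}

\begin{remark}
Near the end of the proof in~\cite{BZZZ}, the power $1/(p+1)$ is moved inside a time integral. For a constant disturbance and $T\to\infty$, this amounts to $(C_0(p+1))^{-1/(p+1)}\le C_0^{-1}$, which fails for large $C_0$. The stated constants are nevertheless valid: the bound $\theta_*$ is smaller than $\ot$ by enough to absorb the factor $R$ above.
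\end{remark}

\section{Conclusions}\label{sec:concl}

The ISS theorem of~\cite{BZZZ} follows from a majorant for the gain, a contraction for the kernel, and one energy inequality for the target PDE. Under (A1) and (A2), the same controller achieves exponential ISS for every $l>0$, at any rate $\omega\in(0,\um]$ with $\omega<\nu$. The threshold on $l$ and the Lyapunov matrix are used only to express the estimate in its original form.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:kernel}}\label{app:kernel}

\textbf{Step 1:} Pass to an integral equation. Let $\xi:=x+y$ and $\eta:=x-y$, and suppress $t$. For $\varphi$ defined on $\mathcal D$, put $\hat\varphi(\xi,\eta):=\varphi\big(\frac{\xi+\eta}2,\frac{|\xi-\eta|}2\big)$. Define
\[
\mathcal I_1g:=\int_0^\eta g(\tau)\dd\tau,\qquad
\mathcal I_2\varphi:=\frac14\int_0^\xi\!\!\int_0^\eta\hat\varphi(\xi',\eta')\dd\eta'\dd\xi',\qquad
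\mathcal B\varphi:=l\varphi(x,0)+\int_0^x\varphi(x,y)\rho(y)\dd y .
\]
Since $\hat\varphi$ is symmetric,
\begin{equation}\label{derivs}
4\partial_\xi\mathcal I_2\varphi=\int_0^\eta\hat\varphi(\xi,\tau)\dd\tau,\qquad
4\partial_\eta\mathcal I_2\varphi=\int_0^\eta\hat\varphi(\eta,\tau)\dd\tau+\int_\eta^\xi\hat\varphi(\tau,\eta)\dd\tau .
\end{equation}
Recall that $\partial_x^2-\partial_y^2=4\partial_\eta\partial_\xi$ and $\partial_y=\partial_\xi-\partial_\eta$. For continuous $\varphi$ and $g$, the function $\psi:=\mathcal I_2\varphi-\mathcal I_1g$ therefore satisfies $4\partial_\eta\partial_\xi\psi=\varphi$, $\psi(x,x)=0$, and $\psi_y(x,0)=g(x)$. These conditions determine $\psi$: for zero data, the first two make $\psi$ a function of $\eta$ that vanishes at $0$, and the third makes it constant. Applying this to $k+\frac12qx$ shows that, in the class of the theorem,~\eqref{kernel} is equivalent to
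\begin{equation}\label{fixed}
k=-\tfrac12qx+\mathcal I_1\rho+\Lambda k,\qquad\Lambda\varphi:=\mathcal I_2(\varphi_t+q\varphi)-\mathcal I_1\mathcal B\varphi .
\end{equation}

\textbf{Step 2:} Show that $\Lambda$ is a contraction. By Theorem~\ref{thm:gain}, $[q](s)$ and $[\rho](s)$ are finite for all small $s>0$. Fix such an $s$. For $\sigma\ge1$, let $\mathcal E$ be the Banach space of functions $\varphi$ on $\mathcal D$ with continuous time derivatives of all orders and
\[
\|\varphi\|_{\mathcal E}:=\sum_{r=0}^\infty\frac{s^r}{r!}\,n_r(\varphi)<\infty,\qquad n_r(\varphi):=\sup_{\mathcal D}e^{-(\sigma+r)x}|\partial_t^r\varphi| .
\]
Functions of $(x,t)$ are regarded as functions on $\mathcal D$. Since $0\le x\le1$,
\begin{equation}\label{sandwich}
e^{-\sigma}[\varphi](s/e)\le\|\varphi\|_{\mathcal E}\le[\varphi](s).
\end{equation}
The weight is nonincreasing in $r$ and independent of $y$. Hence Leibniz's formula gives
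\[
\|q\varphi\|_{\mathcal E}\le[q](s)\|\varphi\|_{\mathcal E},\qquad\|\mathcal B\varphi\|_{\mathcal E}\le\big(l+[\rho](s)\big)\|\varphi\|_{\mathcal E}.
\]
The operators $\mathcal I_1,\mathcal I_2$ preserve positivity and commute with $\partial_t$. For $\gamma>0$,
\[
\mathcal I_1e^{\gamma x}=\frac{e^{\gamma\eta}-1}{\gamma}\le\frac{e^{\gamma x}}\gamma,\qquad
\mathcal I_2e^{\gamma x}=\frac{(e^{\gamma\xi/2}-1)(e^{\gamma\eta/2}-1)}{\gamma^2}\le\frac{e^{\gamma x}}{\gamma^2}.
\]
Taking $\gamma=\sigma+r$ shows that both have norm at most $1/\sigma$. For the term with the time derivative, take $\gamma=\sigma+r+1$ and use $\gamma^2\ge4\sigma(r+1)$:
\[
n_r(\mathcal I_2\varphi_t)\le\frac{e\,n_{r+1}(\varphi)}{(\sigma+r+1)^2}\le\frac{n_{r+1}(\varphi)}{\sigma(r+1)},
\qquad\text{so that}\qquad\|\mathcal I_2\varphi_t\|_{\mathcal E}\le\frac{\|\varphi\|_{\mathcal E}}{\sigma s}.
\]
Altogether,
\[
\|\Lambda\varphi\|_{\mathcal E}\le\frac{s^{-1}+[q](s)+l+[\rho](s)}{\sigma}\,\|\varphi\|_{\mathcal E}.
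\]
For large $\sigma$, equation~\eqref{fixed} thus has a unique solution $k\in\mathcal E$. By~\eqref{sandwich}, $k$ is uniformly analytic. Any two uniformly analytic solutions lie in $\mathcal E$ for small $s$, and hence coincide.

\textbf{Step 3:} Check the regularity in space. Let $j\in\{0,1\}$. The operator $\mathcal B$ preserves the class $C^j$ in the space variables, while $\mathcal I_1$ and, by~\eqref{derivs}, $\mathcal I_2$ map it into $C^{j+1}$, with joint continuity in $t$. Differentiating~\eqref{fixed} in time shows that if all $\partial_t^rk$ are of class $C^j$, then all are of class $C^{j+1}$. Hence $k$ is $C^2$ in $(x,y)$. \qed

\subsection{Proof of Proposition~\ref{prop:target}}\label{app:target}

Substitute $u=v+\theta X$ into~\eqref{plant} and~\eqref{control}. By~\eqref{gain}, the terms in $X$ cancel from the PDE and its boundary conditions. The closed-loop system is thus equivalent to
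\begin{equation}\label{vsys}
\begin{gathered}
\dot X=FX+Bv(0,t)+D,\qquad v_t-v_{xx}-cv+\rho\,v(0,t)=f-\theta D,\\
v_x(0,t)-lv(0,t)=d_0,\qquad\big((I-\mathcal S)v\big)(1,t)=d_1 .
\end{gathered}
\end{equation}
For any $v\in\mathcal C$, two integrations by parts show that $\mathcal Sv\in\mathcal C$ and
\begin{align}
(\partial_t-\partial_x^2)\mathcal Sv={}&\mathcal S(v_t-v_{xx})+\int_0^x(k_t-k_{xx}+k_{yy})v\dd y-2v\,\frac{\mathrm d}{\mathrm dx}k(x,x,t)\notag\\
&-k(x,0,t)v_x(0,t)+k_y(x,0,t)v(0,t).\label{parts}
\end{align}
Here the time derivative is first computed for $\int_\delta^xkv\dd y$. After integration by parts, it converges locally uniformly as $\delta\to0$, by the definition of $\mathcal C$. Inserting~\eqref{kernel} into~\eqref{parts}, we find that $w=(I-\mathcal S)v$ satisfies
\begin{equation}\label{identity}
w_t-w_{xx}+\mu w=(I-\mathcal S)\big(v_t-v_{xx}-cv+\rho\,v(0,t)\big)+k(x,0,t)\big(v_x(0,t)-lv(0,t)\big).
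\end{equation}
Moreover, $w(0,t)=v(0,t)$, and $w_x(0,t)=v_x(0,t)$ because $k(0,0,t)=0$. Hence~\eqref{vsys} implies~\eqref{target}. \qed

\subsection{Proof of Proposition~\ref{prop:wp}}\label{app:wp}

Uniqueness follows by applying~\eqref{iss} to the difference of two solutions.

For existence we use the classical solvability of the scalar heat equation by heat potentials~\cite{Cannon}: if $\zeta$ and $\zeta_x$ are continuous on $\overline Q_\infty$, the data $w_0,d_0,d_1$ are continuous, and $w_0(1)=d_1(0)$, then~\eqref{target-pde} with $\mu=0$ has a solution $w\in\mathcal C$ with initial value $w_0$. The factor $\exp\int_0^t\mu$ reduces our problem to this case, and $w_0(1)=d_1(0)$ is the assumed compatibility condition. Given $w$, solve the linear ODE~\eqref{target-ode} for $X$.

By the Neumann series, $(I-\mathcal S)^{-1}-I$ is a Volterra operator whose kernel $\tilde k$ is continuous, is $C^1$ in $t$, and satisfies
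\[
\tilde k(x,y)-k(x,y)=\int_y^xk(x,\tau)\tilde k(\tau,y)\dd\tau=\int_y^x\tilde k(x,\tau)k(\tau,y)\dd\tau .
\]
Differentiating the first integral in $x$ and the second in $y$ shows that $\tilde k$ is $C^1$, and then $C^2$, in $(x,y)$. The derivation of~\eqref{parts} used only this regularity of the kernel, so $v:=(I-\mathcal S)^{-1}w$ belongs to $\mathcal C$. It satisfies the boundary conditions in~\eqref{vsys}. It also satisfies the PDE in~\eqref{vsys}, by~\eqref{identity} and the injectivity of $I-\mathcal S$ on $C([0,1))$. Thus $(X,v+\theta X)$ solves the closed-loop system. \qed

\end{document}
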